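# What Is a Local PL Condition Worth? A Sharp Threshold between Linear and Exponential Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

The Polyak–Łojasiewicz (PL) condition is a standard explanation for the easy training of overparameterized models. In a distributed system it may hold for each agent's loss and fail for their average. We ask which accuracy can then be reached with few bits. Suppose that the local losses are $L$-smooth and $\mu$-PL on $\mathbb R^D$, and share a minimizer of norm at most $R$. We show that the answer is exactly $(L-\mu)R^2/4$. Any larger error is reached with $O(D)$ bits per agent by a deterministic first-order method. Any smaller error $\epsilon$ requires $2^{\Omega(D)}$ bits, even for two agents with shared randomness. With many agents, the cost is $\big((L-\mu)R^2/(4\epsilon)\big)^{D/2+o(D)}$. We also determine the threshold and the exponential rate when the losses have no common minimizer.

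## 1 Introduction

Consider $K\ge2$ agents who wish to solve

$$\min_{\theta\in\mathbb R^D}\ f(\theta):=\frac1K\sum_{k=1}^K f_k(\theta),\tag{1}$$

where only agent $k$ knows $f_k$. Song et al. [2022] studied the number of bits needed for the *distributed PL* class $\mathcal C_{\rm pl}$, in which every $f_k$ is smooth and PL. They proved a deterministic lower bound of $\Omega(KD\log(D/\epsilon))$ and gave a linearly convergent quantized gradient method.

Their convergence proof applies the PL inequality to the total objective. Since sums of PL functions need not be PL, the complexity of the class defined by the local conditions alone remains undetermined. This class describes a natural situation: each agent can fit its own data by gradient descent, but the agents must agree on one model. We therefore ask:

> **(Q)** If only the local objectives are PL, which accuracies can be reached with few bits, and what does a better accuracy cost?

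**Related work.** The study of bit complexity in convex optimization goes back to Tsitsiklis and Luo [1987]; see also [Vempala et al., 2020, Korhonen and Alistarh, 2021, Ghadiri et al., 2024]. Korhonen and Alistarh also prove an exponential bound for general Lipschitz objectives, without a PL constraint. The oracle and round lower bounds of Yue et al. [2023] and Bai et al. [2024] assume that $f$ itself is PL. We know of no earlier exponential communication lower bound for $\mathcal C_{\rm pl}$, nor of an optimal accuracy guarantee for the whole class. Appendix A credits the techniques that we use.

**Contributions.** We answer (Q) with an explicit threshold $\epsilon^\star$.

- Below $\epsilon^\star$, every randomized protocol needs exponentially many bits. This holds for every $K\ge2$ and every condition number $L/\mu>1$.
- Above $\epsilon^\star$, $O(KD)$ bits suffice. The method combines local adversarial perturbations with weight decay, and uses only gradients.
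- We determine the exponential rate at every accuracy below $\epsilon^\star$, as the number of agents grows.

| Target error | Total bits |
|---|---|
| $\epsilon\ge LR^2/2$ | $0$ |
| $\epsilon^\star<\epsilon<LR^2/2$ | $\Theta(D)$ |
| $\epsilon=\epsilon^\star$ | $D^{O(1)}$ |
| $0<\epsilon<\epsilon^\star$ | $2^{\Theta(D)}$ |

*Table 1: Communication complexity as $D\to\infty$, with all other parameters fixed.*

## 2 Preliminaries

Fix $0<\mu<L$, $R>0$ and $\Delta\ge0$, all known to the agents. Let $\mathbb B_R$ be the Euclidean ball of radius $R$ about the origin. Subtracting constants, we take $\min f_k=0$.

**Assumption 1.** $\|\nabla f_k(\theta)\|^2\ge2\mu f_k(\theta)$ for all $\theta$ and $k$.

**Assumption 2.** Every $\nabla f_k$ is $L$-Lipschitz.

**Assumption 3.** $f$ has a global minimizer $\theta^*\in\mathbb B_R$, and $f^*:=f(\theta^*)\le\Delta$.

The last assumption fixes the scale of the problem. The parameter $\Delta$ measures heterogeneity, and $\Delta=0$ is the interpolation regime.

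**Definition 1 (Problem class).** $\mathcal C_{\rm pl}$ consists of the instances of (1) that satisfy Assumptions 1–3.

**Definition 2 (Communication complexity).** In a protocol, the agents share random coins and write bits on a public blackboard. The output $\hat\theta$ is determined by the blackboard and the coins. We write $\mathrm{CC}(\epsilon)$ for the least worst-case number of bits needed to guarantee $f(\hat\theta)-f^*\le\epsilon$ with probability at least $2/3$ on every instance in $\mathcal C_{\rm pl}$.

Rounds and local computation are unrestricted. Our upper bounds are deterministic, and remain valid when the agents communicate through a server and all uplink and downlink bits are charged.

The results are stated through the function

$$E(r):=\frac{Lr^2}{4}-\left(\frac{\sqrt\mu\,r}{2}-\sqrt{\Big(1-\frac\mu L\Big)\Delta}\right)_+^2,\qquad \epsilon^\star:=E(R).\tag{2}$$

Thus $\epsilon^\star=(L-\mu)R^2/4$ under interpolation. The threshold increases with $\Delta$ until it reaches $LR^2/4$.

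Expanding the square shows that $E(r)/r$ is strictly increasing and that $E(r)-(L-\mu)r^2/4$ is nondecreasing. Let $r_\epsilon$ be the unique solution of $E(r_\epsilon)=\epsilon$.

**Normalization.** Theorems are stated for general $L$. In the algorithm, the lemmas and the proofs, we divide the objectives by $L$, so that $L=1$. We then write

$$\delta:=1-\mu,\qquad \nu:=\mu/\delta.$$

## 3 Communication Complexity Lower Bounds

Below, $c\in(0,1)$ and $C$ are absolute constants, and $D\ge3$. The first result shows that any fixed improvement on $\epsilon^\star$ has exponential cost.

**Theorem 3.1.** Let $\eta\in(0,1/4)$ and $0<\epsilon\le\epsilon^\star-\eta LR^2$. For every $K\ge2$,

$$\mathrm{CC}(\epsilon)\ge c\,e^{\eta^2(D-2)/2}-C\log(1/\eta).$$

The second result describes how the cost grows as $\epsilon$ decreases.

**Theorem 3.2.** For every $K\ge2$ and $\epsilon>0$,

$$\mathrm{CC}(\epsilon)\ge\frac cK\left(\frac{b_KR}{r_\epsilon}\right)^{D-2}-K,\qquad b_K:=\max_{\ell\in\{1,\dots,K-1\}}\Big(1-\sqrt{\ell/K}\Big)^2(9\ell)^{-1/\ell}.$$

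Moreover, $b_K\ge1/105$, and $b_K\to1$ as $K\to\infty$.

**Remark 1.** The hard instances use two coordinates to enforce the PL condition. In that plane each agent has a large gradient, but the gradients cancel in the average. The remaining $D-2$ coordinates carry exponentially many valleys, and making progress requires finding a valley that the agents share. The proofs are in Appendix B.

## 4 Algorithms That Attain the Lower Bounds

### 4.1 Linear communication above the threshold

Gradient descent on $f$ can stall strictly above $\epsilon^\star$ (Remark 3 in Appendix B). We instead minimize a convex surrogate.

Fix $\sigma\in(0,1]$ and put $\tau:=1-\sigma$. Let $x_k(y)$ be the fixed point of the contraction $x\mapsto y+\tau\nabla f_k(x)$, and define

$$g_k(y):=\nabla f_k(x_k(y)),\qquad S_k(y):=f_k(x_k(y))-\frac\tau2\|g_k(y)\|^2.$$

For $\tau>0$, this is the adversarially perturbed loss

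$$S_k(y)=\max_x\Big\{f_k(x)-\frac{\|x-y\|^2}{2\tau}\Big\}.$$

Let $g$ and $S$ denote the averages over $k$. The surrogate is

$$h(y):=S(y)+\frac{\|y\|^2}{2(1+\tau)}.$$

Given a tolerance $\eta\in(0,1]$, we choose

$$\sigma_0:=\sqrt{\frac{4\delta\Delta}{\mu R^2}},\quad \sigma:=\min\{1,\max\{\eta,\sigma_0\}\},\quad T:=\Big\lceil\frac4{\sigma\eta}\Big\rceil,\quad \zeta:=\frac{\eta R}5.\tag{3}$$

> **Algorithm 1: Quantized descent on perturbed losses**
>
> **Aggregate$(y)$:** Agent $k$ computes $g_k(y)$ to accuracy $\zeta/2$ by fixed-point iteration. It rounds the result to the grid $\frac{\zeta}{2\sqrt D}\mathbb Z^D$ and sends it. The server rounds the average to the same grid and returns it.
>
> **Initialize:** $y^0=0$.
>
> **Update:** For $n=0,\dots,T-1$, set $q^n=\text{Aggregate}(y^n)$ and
> $$y^{n+1}=\mathrm{Proj}_{\mathbb B_R}\Big(y^n-\frac\sigma2\Big(q^n+\frac{y^n}{1+\tau}\Big)\Big).$$
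>
> **Output:** $\hat\theta=\bar y-\sigma\cdot\text{Aggregate}(\bar y)$, where $\bar y=\frac1T\sum_{n=1}^Ty^n$.

The PL condition enters the analysis only through the following form of the descent lemma.

**Lemma 4.1.** Let $\lambda:=\delta+\mu\sigma$. For all $x,z\in\mathbb R^D$,

$$f_k(z)\le\lambda\Big[f_k(x)-\frac12\|\nabla f_k(x)\|^2+\frac1{2\sigma}\|z-x+\nabla f_k(x)\|^2\Big].$$

**Theorem 4.1.** On every instance in $\mathcal C_{\rm pl}$, Algorithm 1 returns a point with

$$f(\hat\theta)-f^*\le\epsilon^\star+\eta LR^2.$$

It uses $O(\eta^{-2})$ rounds and

$$O\left(\frac{KD}{\eta^2}\log\frac{2+\Delta/(LR^2)}{\eta}\right)\ \text{bits}.$$

**Remark 2.** The local iteration has contraction factor at most $1-\eta$. Each round therefore needs $\widetilde O(1/\eta)$ gradient evaluations per agent. By Theorem 3.1, unlimited local computation would not improve the threshold.

### 4.2 The exponential rate below the threshold

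For higher accuracy, we cover $\mathbb B_R$ by smaller balls and run Algorithm 1 in each.

**Theorem 4.2.** For $D\ge9$ and $0<\epsilon\le\epsilon^\star$,

$$\mathrm{CC}(\epsilon)\le\widetilde O\left(\frac{KD^{11/2}}{(1-\mu/L)^2}\right)\left(\frac R{r_\epsilon}\right)^D,$$

where $\widetilde O$ hides a factor logarithmic in $D(LR^2+\Delta)/((L-\mu)r_\epsilon^2)$.

**Corollary 4.3.** Table 1 holds for every fixed $K\ge2$. If $0<\epsilon<\epsilon^\star$ is fixed and $K,D\to\infty$ with $\log K=o(D)$, then

$$\mathrm{CC}(\epsilon)=(R/r_\epsilon)^{D+o(D)}.$$

For $\Delta=0$, this equals $\big((L-\mu)R^2/(4\epsilon)\big)^{D/2+o(D)}$.

## 5 Conclusion

Under interpolation, a local PL constant $\mu$ lowers the error reachable with subexponential communication from $LR^2/4$ by exactly $\mu R^2/4$. This gain shrinks with heterogeneity and vanishes once $\Delta\ge L\mu R^2/(4(L-\mu))$.

We have not determined the base of the exponential for fixed $K$, or optimized the dependence on $\eta$ in Theorem 4.1. Our hard functions have Lipschitz gradients and non-unique minimizers. Requiring higher smoothness, or a unique minimizer for each agent, may change the threshold.

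## A Additional Related Literature and Comparison

Encoding set disjointness by wells placed on a packing is the approach of Korhonen and Alistarh [2021, Appendix A of the arXiv version]. Their functions are flat away from the wells, which the PL condition forbids. Our construction removes these flat regions without any loss in $\mu$ or $L$. It uses Moreau envelopes, which are known to inherit Łojasiewicz-type inequalities [Li and Pong, 2018]. The point set in Appendix B.2 is a multiple packing in the sense of Blachman and Few [1963].

The function $S_k$ is the upper envelope used by Lasry and Lions [1986]. It is also a penalized form of the sharpness-aware loss [Foret et al., 2021], whose per-batch and unnormalized variants are studied by Andriushchenko and Flammarion [2022]. Our contribution here is the global guarantee and its optimality.

Lemma 4.1 implies that a gradient step of size $1/L$ contracts a single PL function by $(1-\mu/L)^2$. That rate appears in arXiv:2612.26582, and we claim no priority for the lemma. We prove the form that we need.

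Tyurin [2026] studies local PL conditions together with interpolation. His lower bounds concern the running time of asynchronous stochastic methods on convex instances, so they do not compare directly with ours.

## B Proofs of the Lower Bounds

We reduce from the following problem.

**Definition 3 (Promise disjointness).** Each of $m\ge2$ players holds a subset of a universe of size $M$. Either the sets are pairwise disjoint, or they have one common element and are otherwise disjoint. The players must decide which case holds.

Public-coin blackboard protocols with error at most $1/3$ need $\Omega(M/m)$ bits for this problem [Gronemeier, 2009, Jayram, 2009]. In our reductions, a disjoint input may produce an instance that violates Assumption 3. We stop the simulated protocol at its bit budget, and our tests handle disjoint inputs correctly for every possible output.

Let $d:=D-2$ and write $\theta=(t,x)\in\mathbb R^2\times\mathbb R^d$. For $r>0$, set

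$$w:=\frac{r^2}4,\qquad \Delta':=\min\{\Delta,\nu w\},\qquad A:=\sqrt w+\sqrt{\nu\Delta'},$$

$$c_k:=A\sqrt{2/\nu}\,\Big(\cos\frac{2\pi k}K,\ \sin\frac{2\pi k}K\Big).$$

Call $u:\mathbb R^d\to[0,w]\cup\{-\infty\}$ a *valley profile* if $\frac14\|\cdot\|^2-u$ is proper, closed and convex. Given profiles $u_1,\dots,u_K$, define

$$F_k(s,y):=\Big(\frac\nu2\|s-c_k\|^2-u_k(y)\Big)_+,\qquad f_k(\theta):=\min_p\Big\{F_k(p)+\frac12\|\theta-p\|^2\Big\}.\tag{4}$$

**Lemma B.1.** Each $f_k$ in (4) has minimum $0$ and satisfies Assumptions 1 and 2.

*Proof.* We have $f_k\ge0$, and $f_k(c_k,y)=0$ whenever $u_k(y)$ is finite.

The function $\Phi:=F_k+\frac14\|\cdot\|^2$ is proper and is the maximum of two closed convex functions. Moreover,

$$F_k(p)+\tfrac12\|\theta-p\|^2=\Phi(p)+\tfrac14\|p-2\theta\|^2-\tfrac12\|\theta\|^2.$$

The minimizer in (4) is therefore $p=\mathrm{prox}_{2\Phi}(2\theta)$, and $\nabla f_k(\theta)=\theta-p$. Firm nonexpansiveness of the proximal map gives $\|p-p'\|^2\le2\langle p-p',\theta-\theta'\rangle$. This is equivalent to

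$$\|(\theta-p)-(\theta'-p')\|\le\|\theta-\theta'\|,$$

which is Assumption 2.

Write $p=(s,y)$. If $F_k(p)>0$, optimality in $s$ gives $t-s=\nu(s-c_k)$. Since $u_k(y)\ge0$, we obtain

$$\|\nabla f_k(\theta)\|^2\ge\nu^2\|s-c_k\|^2\ge2\nu F_k(p).$$

The outer inequality also holds when $F_k(p)=0$. Hence

$$f_k(\theta)\le\Big(\frac1{2\nu}+\frac12\Big)\|\nabla f_k(\theta)\|^2=\frac1{2\mu}\|\nabla f_k(\theta)\|^2.\qquad\square$$

We measure the gain that the valleys offer at $x$ by

$$\gamma_k(x):=\sup_y\Big\{u_k(y)-\frac12\|x-y\|^2\Big\}\le w,\qquad \gamma:=\frac1K\sum_k\gamma_k.$$

**Lemma B.2.** Suppose that some $v$ with $\|v\|\le R$ has $u_k(v)=w$ for all $k$. Then the instance lies in $\mathcal C_{\rm pl}$, and for every $(t,x)$:

1. $f(t,x)-f^*\ge E(r)-\gamma(x)$.
2. If $\gamma(x)\le\rho^2w$ with $\rho\in[0,1]$, then $f(t,x)-f^*\ge(1-\rho)^2E(r)$.

*Proof.* Let $\alpha\in[0,1]$. In (4), use $(a)_+\ge\alpha a$ and $\|x-y\|^2\ge\alpha\|x-y\|^2$. Minimizing separately over $s$ and over the $y$ with $u_k(y)$ finite gives

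$$f_k(t,x)\ge\frac{\alpha\nu}{2(1+\alpha\nu)}\|t-c_k\|^2-\alpha\gamma_k(x).$$

Since $\sum_kc_k=0$ and $\|c_k\|^2=2A^2/\nu$, averaging yields

$$f(t,x)\ge\frac{\alpha A^2}{1+\alpha\nu}-\alpha\gamma(x).\tag{5}$$

Suppose that $\gamma(x)\le q^2$ with $0\le q\le A$. Take $\alpha=1$ if $q\le\delta A$, and $\alpha=(A/q-1)/\nu$ otherwise. Then

$$f(t,x)\ge\Psi(q):=\begin{cases}\delta A^2-q^2,&q\le\delta A,\\ (A-q)^2/\nu,&q\ge\delta A.\end{cases}\tag{6}$$

Because $\Delta'\le\nu w$, we have $\delta A\le\sqrt w\le A$. Thus $f\ge\Psi(\sqrt w)=\Delta'$ everywhere.

Conversely, the point $p=((1-\sqrt w/A)c_k,\,v)$ has $F_k(p)=0$, so $f_k(0,v)\le(A-\sqrt w)^2/\nu=\Delta'$. Hence $(0,v)$ is a global minimizer and $f^*=\Delta'\le\Delta$. This verifies Assumption 3.

Next,

$$\Psi(0)-\Psi(\sqrt w)=\delta A^2-\Delta'=w-\big(\sqrt{\mu w}-\sqrt{\delta\Delta'}\big)^2=E(r).$$

Claim 1 now follows from (5) with $\alpha=1$.

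For claim 2, note that $\psi(q):=-\Psi'(q)=2\min\{q,(A-q)/\nu\}$ is concave and nonnegative on $[0,\sqrt w]$. Therefore

$$\begin{aligned}\Psi(\rho\sqrt w)-\Psi(\sqrt w)&=(1-\rho)\int_0^{\sqrt w}\psi\big(\rho\sqrt w+(1-\rho)q\big)\,dq\\&\ge(1-\rho)^2\int_0^{\sqrt w}\psi(q)\,dq=(1-\rho)^2E(r).\end{aligned}$$

Combining this with (6) proves the claim. $\square$

### B.1 Proof of Theorem 3.1

Take $r=R$. Let $V$ be a maximal set of vectors of norm $R$ in $\mathbb R^d$ with pairwise inner products at most $\eta R^2$. The caps $\{z:\langle z,v\rangle\ge\eta R^2\}$, $v\in V$, cover the sphere of radius $R$. Each has normalized measure at most $e^{-d\eta^2/2}$ [Ball, 1997, Lemma 2.2]. Hence $|V|\ge e^{d\eta^2/2}$.

Split the agents into $m=\min\{K,3\}$ groups whose sizes differ by at most one. The fraction $\omega_j$ of agents in group $j$ lies in $[1/5,1/2]$. Player $j$ holds $V_j\subseteq V$ and simulates group $j$. It gives all its agents the profile that equals $\frac14\|y\|^2$ on

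$$Y_j:=\mathrm{conv}(\{0\}\cup V_j)$$

and $-\infty$ elsewhere. Let $(t,x)$ be the output of the optimization protocol.

- **Case 1 (common element).** Lemma B.2 applies. With probability at least $2/3$,
$$\gamma(x)\ge E(R)-\epsilon\ge\eta R^2.$$

- **Case 2 (disjoint sets).** For any $y_j\in Y_j$,
$$\begin{aligned}\sum_j\omega_j\Big(\frac{\|y_j\|^2}4-\frac{\|x-y_j\|^2}2\Big)&\overset{(i)}\le\sum_j\Big(\frac{\omega_j^2}2-\frac{\omega_j}4\Big)\|y_j\|^2+\frac12\sum_{i\ne j}\omega_i\omega_j\langle y_i,y_j\rangle\\&\overset{(ii)}\le\frac{\eta R^2}2.\end{aligned}$$
Here (i) maximizes over $x$. Step (ii) uses $\omega_j\le1/2$ and $\langle y_i,y_j\rangle\le\eta R^2$, which follows from disjointness by bilinearity. Thus $\gamma(x)\le\eta R^2/2$ for every $x$.

Each player now announces its group's value of $\max\{\gamma_k(x),-R^2\}$ to within $\eta R^2/5$. This takes $O(\log(1/\eta))$ bits. Clipping can only raise the weighted average. If any value is clipped, the clipped average is at most $-\frac15R^2+\frac45\cdot\frac{R^2}4=0$.

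Comparing the announced average with $3\eta R^2/4$ therefore decides disjointness. It follows that $\mathrm{CC}(\epsilon)+O(\log(1/\eta))=\Omega(|V|)$. $\square$

### B.2 Proof of Theorem 3.2

Fix $1\le\ell<K$, and set

$$\rho:=\sqrt{\ell/K},\qquad r:=\frac{r_\epsilon}{(1-\rho)^2},\qquad Q:=(R/r)^d(9\ell)^{-d/\ell}.$$

Since $E(r)/r$ is strictly increasing, $(1-\rho)^2E(r)>\epsilon$. We show that $\mathrm{CC}(\epsilon)+K=\Omega(Q/K)$, and may assume that $Q\ge1$.

**Step 1: A multiple packing.** Draw $n=\lfloor Q\rfloor$ independent uniform points from $\mathbb B_R\subset\mathbb R^d$. Call an $(\ell+1)$-subset bad if it lies in a ball of radius $r$.

The center of such a ball is within $r$ of the subset's first point. The set of possible centers has an $(r/\ell)$-net of size at most $(2\ell+1)^d$. A given subset is therefore bad with probability at most

$$(2\ell+1)^d\big((1+1/\ell)r/R\big)^{d\ell}\le(9\ell)^d(r/R)^{d\ell}=Q^{-\ell}.$$

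The expected number of bad subsets is at most $n^{\ell+1}Q^{-\ell}/2\le n/2$. Deleting one point from each, we obtain a set $V$ with $|V|\ge Q/4$ and at most $\ell$ points in any ball of radius $r$.

**Step 2: The reduction.** Agent $k$ holds $V_k\subseteq V$ and defines

$$Z_k:=\{z:\|z-v\|\ge r\ \text{for all } v\in V_k\},\qquad u_k(y):=\tfrac14\min\{r,\mathrm{dist}(y,Z_k)\}^2.$$

This is a valley profile, because

$$\tfrac14\|y\|^2-u_k(y)=\max\Big\{\tfrac14\|y\|^2-w,\ \sup_{z\in Z_k}\big(\tfrac12\langle y,z\rangle-\tfrac14\|z\|^2\big)\Big\}.$$

It equals $w$ on $V_k$. If $x\in Z_k$, then $u_k(y)\le\frac14\|x-y\|^2$ for all $y$, so $\gamma_k(x)\le0$.

After the protocol outputs $(t,x)$, each agent sends one bit to say whether $x\notin Z_k$.

- **Case 1 (common element).** If at most $\ell$ agents say yes, then $\gamma(x)\le\rho^2w$, and Lemma B.2 gives an error larger than $\epsilon$. So more than $\ell$ agents say yes with probability at least $2/3$.
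- **Case 2 (disjoint sets).** Agents who say yes own distinct points of $V$ within distance $r$ of $x$. There are at most $\ell$ such agents.

This decides disjointness and proves the bound. Finally, $\ell=1$ gives $b_K\ge(1-2^{-1/2})^2/9>1/105$, and $\ell=\lfloor\sqrt K\rfloor$ gives $b_K\to1$. $\square$

**Remark 3 (Stationarity does not reach the threshold).** On $\mathbb R^2$, let $f_1$ be the envelope (4) of $(\nu s^2/2-y^2/4)_+$. The proof of Lemma B.1 applies unchanged. For small $\xi>0$, the minimizer in (4) at $z=(1+\nu,-\xi/2)$ is $(1,-\xi)$. Hence

$$\nabla f_1(z)=(\nu,\xi/2),\qquad f_1(z)=\nu(1+\nu)/2-\xi^2/8.$$

The line through $z$ orthogonal to this gradient meets the ray of minimizers $y=\sqrt{2\nu}\,s$, $s\ge0$, at distance

$$R=\sqrt{2\nu}(1+\nu)-(\nu+\tfrac12)\xi+O(\xi^2).$$

Let $f_2$ be the reflection of $f_1$ in that line, and move the origin to $z$. The resulting instance has $\Delta=0$ and $\nabla f(0)=0$, but $f(0)>\delta R^2/4$ for small $\xi$.

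## C Proof for Theorem 4.1

### C.1 Proof of Lemma 4.1

Put $p:=x-\nabla f_k(x)$ and $P:=f_k(x)-\frac12\|\nabla f_k(x)\|^2$. The usual descent lemma reads

$$f_k(u)\le P+\tfrac12\|u-p\|^2\quad\text{for all }u.\tag{7}$$

Taking $u=p$ gives $P\ge0$. This settles the cases $\sigma=1$ and $f_k(z)=0$, so assume that $\tau>0$ and $a:=\sqrt{2f_k(z)}>0$.

Follow the unit-speed ascent curve $u'=\nabla f_k(u)/\|\nabla f_k(u)\|$ from $u(0)=z$. The value of $f_k$ increases along it, so Assumption 1 keeps the gradient away from zero. The curve therefore exists for all $s\ge0$. Assumption 1 also gives $\frac d{ds}\sqrt{2f_k(u(s))}\ge\sqrt\mu$. Hence

$$(a+\sqrt\mu\,s)^2\overset{(i)}\le2P+(\|z-p\|+s)^2\overset{(ii)}\le2P+\frac{\|z-p\|^2}\sigma+\frac{s^2}\tau,$$

where (i) uses (7), and (ii) is Cauchy–Schwarz with $\sigma+\tau=1$.

Choose $s=\tau\sqrt\mu\,a/\lambda$. Since $\lambda=1-\mu\tau$, the inequality becomes $a^2/\lambda\le2P+\|z-p\|^2/\sigma$, as required. $\square$

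### C.2 Proof of Theorem 4.1

The proof has five steps. We show that $h$ is smooth and convex, bound it at a comparison point, and relate it to $f$. We then analyze the iteration and count the bits.

**Step 1: $h$ is convex and $(2/\sigma)$-smooth.** We have $\nabla S_k=g_k$. This is immediate for $\tau=0$. For $\tau>0$, it follows by differentiating the strongly concave maximization that defines $S_k$.

For two points $y,y'$, let $a:=x_k(y)-x_k(y')$ and $b:=g_k(y)-g_k(y')$. Then $y-y'=a-\tau b$ and $\|b\|\le\|a\|$. Thus $\|y-y'\|\ge\sigma\|b\|$, so $\nabla h$ has Lipschitz constant at most $1/\sigma+1\le2/\sigma$. Also,

$$(1+\tau)\Big\langle b+\frac{y-y'}{1+\tau},\,y-y'\Big\rangle=\langle a+b,a-\tau b\rangle\ge(\|a\|-\|b\|)(\|a\|+\tau\|b\|)\ge0.$$

Averaging over $k$ shows that $\nabla h$ is monotone.

**Step 2: A comparison point.** Let $v_k:=\nabla f_k(\theta^*)$ and $p_k:=\theta^*-v_k$. By convexity of the squared norm,

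$$\|x_k(y)-p_k\|^2=\|\tau g_k(y)+y-p_k\|^2\le\tau\|g_k(y)\|^2+\|y-p_k\|^2/\sigma.$$

Applying (7) with $x=\theta^*$ and $u=x_k(y)$ gives

$$S_k(y)\le f_k(\theta^*)-\tfrac12\|v_k\|^2+\frac{\|y-\theta^*+v_k\|^2}{2\sigma}.$$

Now average, using $\sum_kv_k=0$ and $\|v_k\|^2\le2f_k(\theta^*)$. We obtain

$$S(y)\le\frac{f^*}\sigma+\frac{\|y-\theta^*\|^2}{2\sigma}\quad\text{for all }y.\tag{8}$$

At $y^*:=\frac{1+\tau}2\theta^*\in\mathbb B_R$, this yields

$$h(y^*)\le\frac{f^*}\sigma+\frac{\sigma R^2}8+\frac{(1+\tau)R^2}8=\frac{f^*}\sigma+\frac{R^2}4.\tag{9}$$

**Step 3: From $h$ to $f$.** For any vector $q$, apply Lemma 4.1 with $x=x_k(y)$ and $z=y-\sigma q$. Since $z-x+g_k(y)=\sigma(g_k(y)-q)$,

$$f_k(y-\sigma q)\le\lambda\Big[S_k(y)-\frac\sigma2\|g_k(y)\|^2+\frac\sigma2\|g_k(y)-q\|^2\Big].$$

Averaging and dropping the term $-\frac\sigma2\|g(y)\|^2$ gives

$$f(y-\sigma q)\le\lambda\Big[S(y)+\frac\sigma2\|q-g(y)\|^2\Big].\tag{10}$$

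**Step 4: The iteration.** Each rounding has error at most $\zeta/4$, so $\|\text{Aggregate}(y)-g(y)\|\le\zeta$. With $G^n:=q^n+y^n/(1+\tau)$, we have

$$\begin{aligned}h(y^{n+1})-h(y^*)&\overset{(i)}\le\langle G^n,y^{n+1}-y^*\rangle+\frac1\sigma\|y^{n+1}-y^n\|^2+2R\zeta\\&\overset{(ii)}\le\frac1\sigma\big(\|y^n-y^*\|^2-\|y^{n+1}-y^*\|^2\big)+2R\zeta,\end{aligned}$$

where (i) uses Step 1 and $\|y^{n+1}-y^*\|\le2R$, and (ii) uses the optimality condition of the projection. Summing over $n$ and using convexity,

$$h(\bar y)\le h(y^*)+\frac{R^2}{\sigma T}+2R\zeta.$$

Combine this with (9) and (10), using $S\le h$, $\lambda\le1$ and $\lambda/\sigma-1=\delta(1/\sigma-1)$. We get

$$f(\hat\theta)-f^*\le B(\sigma)+\frac{R^2}{\sigma T}+2R\zeta+\frac{\zeta^2}2,$$

where

$$B(\sigma):=\delta\Delta\Big(\frac1\sigma-1\Big)+(\delta+\mu\sigma)\frac{R^2}4.$$

There are three cases for the choice of $\sigma$ in (3).

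- If $\sigma_0\ge1$, then $B(1)=R^2/4=E(R)$.
- If $\eta\le\sigma_0<1$, then $B(\sigma_0)=\delta R^2/4+R\sqrt{\mu\delta\Delta}-\delta\Delta=E(R)$.
- If $\sigma_0<\eta$, then $\delta\Delta/\eta\le\frac R2\sqrt{\mu\delta\Delta}$, so $B(\eta)\le E(R)+\eta R^2/4$.

In every case, the error exceeds $E(R)$ by at most $(\frac14+\frac14+\frac25+\frac1{50})\eta R^2<\eta R^2$.

**Step 5: Counting bits.** The inequality $\|\nabla f_k\|^2\le2f_k$ gives $S_k\ge\frac\sigma2\|g_k\|^2$. By (8),

$$\frac1K\sum_k\|g_k(y)\|^2\le\frac{2\Delta+\|y-\theta^*\|^2}{\sigma^2}.\tag{11}$$

Encode each grid coordinate $j\in\mathbb Z$ by a prefix code of length $O(\log(2+|j|))$. By concavity of the logarithm, a grid vector $v$ then costs $O(D\log(2+\|v\|/\zeta))$ bits.

We have $\|y-\theta^*\|\le2R$ and $\sigma\ge\eta$. So (11) and a second use of concavity bound the cost of one call to Aggregate, in both directions, by

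$$O\Big(KD\log\frac{2+\Delta/R^2}\eta\Big).$$

There are $T+1=O(\eta^{-2})$ calls. $\square$

## D Proofs of Theorem 4.2 and Corollary 4.3

**Proof of Theorem 4.2.** Set $r:=r_\epsilon/(1+1/D)<R$ and $\eta:=\delta/(4D)$. Since $E(r)-\delta r^2/4$ is nondecreasing,

$$\epsilon-E(r)\ge\frac\delta4(r_\epsilon^2-r^2)\ge2\eta r^2.$$

For $D\ge9$, the ball $\mathbb B_R$ can be covered by $O(D^{5/2}(R/r)^D)$ balls of radius $r$ [Rogers, 1963]. Projecting the centers onto $\mathbb B_R$ preserves the cover.

Run Algorithm 1 from each center, with radius $r$ and tolerance $\eta$. A run whose ball contains $\theta^*$ has error at most $E(r)+\eta r^2$. The agents report their losses at every output to within $\eta r^2/2$, and the server selects the smallest reported average. The selected point has error at most $E(r)+2\eta r^2\le\epsilon$.

Inequalities (8), (10) and (11) do not depend on the choice of origin, and all iterates satisfy $\|y-\theta^*\|\le3R$. Each run, including its loss reports, therefore costs

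$$O\Big(\frac{KD}{\eta^2}\log\frac{R^2+\Delta}{\eta r^2}\Big)\ \text{bits}.$$

Multiplying by the number of runs and using $(R/r)^D\le e\,(R/r_\epsilon)^D$ completes the proof. $\square$

**Proof of Corollary 4.3.** Smoothness gives $f(0)-f^*\le R^2/2$, which proves the first row of Table 1.

For the second row, Theorem 4.1 gives the upper bound. For the lower bound, let every $f_k$ equal $\frac12\|\theta-v\|^2$, with $v$ uniform in $\mathbb B_R$. Once the coins are fixed, a $b$-bit protocol has at most $2^b$ outputs. It therefore succeeds with probability at most $2^b(2\epsilon/R^2)^{D/2}$, which forces $b=\Omega(D)$.

The third row is Theorem 4.2 with $r_\epsilon=R$. The fourth follows from Theorems 3.1 and 4.2. The exact rate follows from Theorems 3.2 and 4.2, since $R/r_\epsilon>1$, $b_K\to1$ and $\log K=o(D)$. $\square$
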